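# Reconstruction from finitely many projections without pixels: Generic Incompressible Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vixie and Sandine showed that known, generic linear dynamics allow a pixelated object to be recovered from radiographs taken at one angle. The number of radiographs required grows without bound as the pixels shrink. We ask how many are required when there are no pixels and the object is carried by a known incompressible motion. The object lies on the $n$-torus, and a radiograph is its exact projection onto $d<n$ fixed coordinates. The maps between exposures may change from step to step, and are Baire generic in the uniform closure of the volume-preserving diffeomorphisms. In this setting we find the exact count. Two radiographs determine every density in $L^p$, $p>1$. All integrable densities are determined if and only if there are at least $2n/d$ radiographs, and all finite measures if and only if there are more than $2n/d$. For 2D projections of a 3D object, the three counts are 2, 3 and 4.

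**Contents**

1. Introduction. *What is left of a dimension count when the pixels are gone?*
2. The Problem. *One question with three answers.*
3. Notation. *A list for reference.*
4. One coordinate can steer another. *Tools for building motions.*
5. Two radiographs are enough for $L^p$. *We arrange a cancellation and then disturb it.*
6. Half of the coordinates can hold the error down. *Integrable densities and measures.*
7. Fewer radiographs leave ghosts. *The counts are sharp.*
8. Relation to Known Results. *Kolmogorov, Fridman, Losert and others.*
9. Examples and Conditioning. *Some numbers, and a warning.*
10. Summary and Discussion. *What remains open.*

## 1. Introduction

A radiograph loses all information along the beam. If the object moves in a known way, later radiographs from the same angle can restore what was lost. Vixie and Sandine [20] made this precise for discretized objects. With the projection fixed and the linear dynamics generic, the number of radiographs needed is the ratio of the object dimension to the data dimension, rounded up. Their $10\times10$ example needs ten radiographs, and a $k\times k$ grid needs $k$.

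This suggests that no finite number will do in the continuum. For $C^2$ motions in three dimensions that is correct, by a theorem of Fridman [8]. We show that it is wrong for a generic continuous incompressible motion. The count is then finite and small, and it depends on how concentrated the object is allowed to be. There is no conflict with the discrete lower bound, because we use detail on the detector much finer than the feature of the object being recovered.

Section 2 states the problem and the answer, and Section 3 collects notation. Section 4 builds diffeomorphisms whose coordinates can be prescribed outside thin sets. Sections 5 and 6 prove the upper bounds, and Section 7 proves the matching lower bounds. Earlier work is discussed in Section 8. We finish with examples and open questions.

## 2. The Problem

Let $\mathbb T=\mathbb R/\mathbb Z$ and $X=\mathbb T^n$. Fix $1\le d<n$ and the projection $P(z)=(z_1,\dots,z_d)$. An *object* is a finite signed Borel measure $\mu$ on $X$. We identify a density with the measure it defines.

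Let $\mathcal D$ be the group of smooth volume-preserving diffeomorphisms of $X$. Let $\mathcal H$ be its closure in the group of homeomorphisms with the uniform topology. Then $\mathcal H$ is a Polish group, and its elements preserve volume.

A *motion* is a tuple $\mathbf F=(F_1,\dots,F_T)\in\mathcal H^T$. The particle labelled $z$ is at $F_t(z)$ during exposure $t$. The data are
$$R_{\mathbf F}\,\mu=\big((PF_1)_*\mu,\dots,(PF_T)_*\mu\big).$$
A *ghost* is a nonzero object with $R_{\mathbf F}\mu=0$. Its positive and negative parts are different mass distributions with the same radiographs. A property is *generic* if it holds on a countable intersection of open dense sets.

**Theorem 1 (Radiograph Counting Theorem).** *Let $1\le d<n$ and $T\ge1$. For a generic motion $\mathbf F\in\mathcal H^T$, the operator $R_{\mathbf F}$ is injective*

*(a) on $\bigcup_{p>1}L^p(X)$ if and only if $T\ge2$;*

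*(b) on $L^1(X)$ if and only if $Td\ge2n$;*

*(c) on finite signed measures if and only if $Td>2n$.*

**Remark.** Composing all the $F_t$ on the right with one element of $\mathcal H$ does not affect these properties. By the Kuratowski–Ulam theorem, Theorem 1 therefore also holds with $F_1=\mathrm{id}$ and a generic tuple of steps $F_{t+1}F_t^{-1}$. This is how time-dependent dynamics are parameterized in [20].

## 3. Notation

- $m$ is Lebesgue measure on $X$.
- $|z-z'|$ is the largest of the coordinate distances. Lipschitz constants refer to this metric.
- $\|\phi-\psi\|=\sup_z|\phi(z)-\psi(z)|$ for maps, and $\|\mu\|$ is the total variation of a measure.
- A *diffeomorphism* is smooth, and need not preserve volume.
- $\boldsymbol\phi=(\phi_1,\dots,\phi_T)$ is a tuple of maps of $X$, and $\phi_{t,j}$ is coordinate $j$ of $\phi_t$.
- $K=Td$ is the number of observed coordinates.
- A *fiber* is a set $P^{-1}(x)$.
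- $V_{\mathbf F}$ is the space of sums $\sum_t H_t\circ PF_t$ with $H_t\in C(\mathbb T^d)$.

Ghosts are exactly the nonzero measures that annihilate $V_{\mathbf F}$. The upper bounds will therefore be approximation theorems.

## 4. One coordinate can steer another

We want to move coordinate $j$ by an amount that depends on a given function $\lambda(z)$. Doing this directly would usually destroy invertibility. Instead we store $\lambda(z)$ in the fine position of coordinate $j+1$ and read it from there. The reading fails on thin slabs, but different coordinates fail on different slabs.

**Lemma 1.** *Let $1\le k<n$, let $\lambda:X\to[-1,1]$ be smooth, and let $M\ge C_\lambda:=12+\operatorname{Lip}\lambda$ be an integer. Let $\Lambda_1,\dots,\Lambda_k$ be cosets of $\frac1M\mathbb Z$ in $\mathbb T$, and let $\gamma>0$. Let $\Xi:\mathbb T\times\mathbb R\to\mathbb T$ be smooth, with each $\Xi(\cdot,l)$ a diffeomorphism. Then there is a diffeomorphism $\psi$ of $X$ of the form*
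$$\psi_j(z)=\Xi(\tilde z_j,\tilde\lambda_j)\quad(j\le k),\qquad \psi_j(z)=\tilde z_j\quad(j>k),$$
*where $\tilde z_j$ and $\tilde\lambda_j$ are functions of $z$ with the following properties.*

*(i) Everywhere, $|\tilde z_j-z_j|\le3/M$ and $|\tilde\lambda_j|\le2$.*

*(ii) If $j\le k$ and $\operatorname{dist}(z_{j+1},\Lambda_j)\ge\gamma$, then $|\tilde z_j-z_j|\le\gamma$ and $|\tilde\lambda_j-\lambda(z)|\le C_\lambda/M$.*

*Proof.* Put $\Lambda_j'=\Lambda_j+\frac1{2M}$. Choose smooth $\beta_j:\mathbb T\to[-2,2]$ with $\beta_j(c+s)=4Ms$ for $c\in\Lambda_j'$ and $|s|\le\frac1{3M}$.

We define orientation-preserving circle diffeomorphisms $\Theta_j$ in order, starting from $\Theta_1=\mathrm{id}$. Given $\Theta_j$ with $j\le k$, choose $0<\epsilon_j\le M^{-2}$ so that
$$|a-b|\le\epsilon_j\ \Longrightarrow\ |\Theta_j^{-1}a-\Theta_j^{-1}b|\le\gamma .$$
Let $\Theta_{j+1}$ fix $\Lambda_j$ pointwise and send every point at distance at least $\gamma$ from $\Lambda_j$ to within $\epsilon_j$ of $\Lambda_j'$. For $j>k+1$ let $\Theta_j=\mathrm{id}$. The product $\Theta$ of these maps moves points by at most $1/M$.

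Set
$$x=\Theta z+\frac{\lambda(\Theta z)}{4M}(1,\dots,1).$$
The map $z\mapsto x$ is a diffeomorphism because $\operatorname{Lip}\lambda<4M$. For $j>k$ put $\tilde z_j=x_j$. For $j\le k$ put
$$\tilde\lambda_j=\beta_j(x_{j+1}),\qquad \tilde z_j=\Theta_j^{-1}\Big(x_j-\frac{\tilde\lambda_j}{4M}\Big).$$
For $j\le k$, the coordinate $\psi_j$ depends only on $x_j$ and $x_{j+1}$, and is a circle diffeomorphism in $x_j$. So $x\mapsto\psi$ is a triangular diffeomorphism. Property (i) follows from the formulas.

Under the hypothesis of (ii), $x_{j+1}$ is within $\epsilon_j\le\frac1{12M}$ of $\Lambda_j'+\lambda(\Theta z)/(4M)$. Hence $|\tilde\lambda_j-\lambda(\Theta z)|\le4M\epsilon_j\le4/M$, which gives the second estimate. It also shows that $x_j-\tilde\lambda_j/(4M)$ is within $\epsilon_j$ of $\Theta_j(z_j)$, which gives the first. ∎

The next two lemmas are smooth versions of classical facts (see Section 8). We keep them separate because Section 6 inserts a construction between them.

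**Lemma 2.** *Let $F$ be a diffeomorphism and $\sigma:X\to X$ a Borel map with $\|\sigma-F\|\le\ell$, where $\ell>0$. There are diffeomorphisms $\phi^\nu\to\sigma$ in measure with $\|\phi^\nu-F\|\le3\ell$.*

*Proof.* Write $\sigma=F+w$ with $w:X\to[-\ell,\ell]^n$. By mollification it is enough to treat smooth $w$. Start with $\phi=F$ and take the coordinates one at a time.

To treat coordinate $j$, number it first and apply Lemma 1 with $k=1$, $\lambda=\ell^{-1}w_j\circ\phi^{-1}$ and $\Xi(x,l)=x+\ell l$. Replace $\phi$ by $\psi\phi$. Coordinate $j$ moves by at most $2\ell+3/M$, and the others by at most $3/M$. Outside a set whose measure tends to zero with $\gamma$, coordinate $j$ moves by $w_j$ up to an error $\gamma+\ell C_\lambda/M$. At each of the $n$ steps take $M$ large and then $\gamma$ small. ∎

We use Moser's theorem [16] in the following form. If two smooth positive densities have the same mass and agree outside a compact subset of an open cube, then a diffeomorphism supported in that cube carries one to the other.

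**Lemma 3.** *If diffeomorphisms $\phi^\nu$ converge in measure to a map that preserves $m$, there are $F^\nu\in\mathcal D$ with $\|F^\nu-\phi^\nu\|\to0$.*

*Proof.* The densities $f_\nu$ of $\phi^\nu_*m$ are smooth and positive, and $f_\nu m\to m$ weakly. Fix an even $L\ge4$. Take a smooth partition of unity $\{\chi_a\}$ subordinate to the open cubes of side $2/L$ centered on the grid $\frac1L\mathbb Z^n$. These cubes fall into $2^n$ classes, each consisting of disjoint cubes.

Put $c_{a,\nu}=\int f_\nu\chi_a\big/\int\chi_a$. In the sum $f_\nu=\sum_af_\nu\chi_a$, replace $f_\nu\chi_a$ by $c_{a,\nu}\chi_a$, one class at a time. The density stays positive, so Moser's theorem realizes each replacement. We obtain a diffeomorphism within $2^{n+1}/L$ of the identity that carries $f_\nu$ to $\bar f_\nu=\sum_ac_{a,\nu}\chi_a$.

Since $c_{a,\nu}\to1$, we have $\bar f_\nu\to1$ in $C^\infty$. The flow of
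$$\frac{\nabla\Delta^{-1}(\bar f_\nu-1)}{(1-s)\bar f_\nu+s},\qquad 0\le s\le1,$$
carries $\bar f_\nu$ to $1$ and tends uniformly to the identity. Thus $\limsup_\nu\operatorname{dist}(\phi^\nu,\mathcal D)\le2^{n+1}/L$ for every such $L$. ∎

## 5. Two radiographs are enough for $L^p$

**Theorem 2 (Two Radiograph Theorem).** *Let $T\ge2$ and $\mathbf F\in\mathcal D^T$. Let $g$ be smooth with $|g|\le1$, and let $\epsilon>0$ and $1\le q<\infty$. Every neighborhood of $\mathbf F$ contains some $\mathbf F'\in\mathcal D^T$ for which there is $u\in V_{\mathbf F'}$ with $\|u-g\|_q<\epsilon$.*

We first make a reduction that will also serve for Theorem 3. Composing everything on the right with $F_1^{-1}$, we may assume $F_1=\mathrm{id}$. Let $g_0(x)$ be the mean of $g$ on the fiber over $x$. The function $g_0\circ PF_1'$ lies in $V_{\mathbf F'}$, and is uniformly close to $g_0\circ P$ when $\mathbf F'$ is close to $\mathbf F$. We may therefore subtract $g_0\circ P$ and assume instead that
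$$|g|\le2\quad\text{and}\quad g\text{ has mean zero on every fiber.}\tag{1}$$

For a positive integer $N$, define
$$h_t(x)=\cos2\pi\Big(Nx+\frac tT\Big),\qquad S(\boldsymbol\phi)=\sum_{t=1}^T\sum_{j=1}^dh_t(\phi_{t,j}).$$
Then $S(\mathbf F')\in V_{\mathbf F'}$. Since $\sum_th_t=0$, the function $S(\boldsymbol\phi)$ vanishes if every $\phi_t$ moves points by vectors in $\frac1N\mathbb Z^n$. We will disturb this cancellation so that what remains is a small multiple of $g$.

Put
$$\Sigma(\theta)=\sum_t\sin^22\pi(\theta+t/T),\qquad \omega=\frac{\Sigma}{\kappa+\Sigma}.$$
For $T\ge3$ we have $\Sigma=T/2$, and we take $\kappa=0$, so that $\omega=1$. For $T=2$ we take $\kappa>0$. In that case $\omega\to1$ in $L^q(\mathbb T)$ as $\kappa\to0$.

**Lemma 4.** *Assume (1). There is a constant $C$, depending on $\mathbf F$, $g$ and $\kappa$, with the following property. For $0<\delta<1$ and $N\ge1/\delta$ there are $m$-preserving Borel maps $\sigma_t$ such that*
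$$\|\sigma_t-F_t\|\le C\delta,\qquad \big|S(\boldsymbol\sigma)(z)-\delta\,\omega(Nz_1)g(z)\big|\le C\delta^2\quad\text{for all }z.$$

*Proof.* Solving Poisson's equation on each fiber gives a smooth vector field $W$, tangent to the fibers, with $\operatorname{div}W=g$. Set
$$A_t(\theta)=-\frac{\sin2\pi(\theta+t/T)}{2\pi(\kappa+\Sigma(\theta))},\qquad a_t(z)=\frac{A_t(Nz_1)}N,\qquad v_t=a_tg\,\mathbf e_1-\partial_1(a_tW).$$
Since $a_t$ is constant on fibers, $\operatorname{div}v_t=0$. The field $v_t$ is bounded independently of $N$, and its flow $\Phi_t^s$ does not change $z_2,\dots,z_d$.

Along a trajectory, $\theta=Nz_1$ satisfies $\dot\theta=A_t(\theta)g(z)$. Therefore
$$\frac d{ds}h_t(z_1)=\frac{\sin^22\pi(\theta+t/T)}{\kappa+\Sigma(\theta)}\,g(z).$$
Both $\dot\theta$ and $\dot z$ are bounded independently of $N$, and hence so is the derivative of the right side. Taylor's formula, summed over $t$, gives
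$$S(\Phi_1^\delta,\dots,\Phi_T^\delta)=\delta\,\omega(Nz_1)g+O(\delta^2)$$
uniformly in $z$ and $N$.

Following Lax [13], cut $X$ into half-open cubes of side $1/N$. Since $F_t$ preserves volume, the image of any $k$ cubes meets at least $k$ cubes. Hall's marriage theorem gives a permutation that sends each cube $Q$ to a cube meeting $F_t(Q)$. Let $\pi_t$ realize it by translations. Then $\|\pi_t-F_t\|\le(1+\operatorname{Lip}F_t)/N$ and $h_t(\pi_{t,j}(z))=h_t(z_j)$. Take $\sigma_t=\pi_t\Phi_t^\delta$. ∎

*Proof of Theorem 2.* Choose $\kappa$ so that $\|1-\omega\|_q<\epsilon/4$. Take any $\delta\in(0,1)$ with $C\delta<\epsilon/4$, and any $N\ge1/\delta$. Lemma 4 gives $\|S(\boldsymbol\sigma)/\delta-g\|_q<\epsilon$.

Lemmas 2 and 3 give $\mathbf F^\nu\in\mathcal D^T$, within $4C\delta$ of $\mathbf F$, that converge in measure to $\boldsymbol\sigma$. By bounded convergence, $u=S(\mathbf F^\nu)/\delta$ works for large $\nu$. Finally, $\delta$ may be as small as we please. ∎

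*Proof of Theorem 1(a).* Let $T\ge2$. For fixed $g,\epsilon,q$, consider the motions that admit $u\in V_{\mathbf F}$ with $\|u-g\|_q<\epsilon$. This set is open, since nearby motions can use the same functions $H_t$. It is dense by Theorem 2.

Intersect these sets over integers $q$, rational $\epsilon>0$, and a countable family of smooth $g$ that is dense in the unit ball of $C(X)$. Take a motion in the intersection, and let $\rho\in L^p$, $p>1$, have zero data. For $q$ at least the conjugate exponent of $p$,
$$\Big|\int\rho g\Big|=\Big|\int\rho\,(g-u)\Big|\le\epsilon\|\rho\|_p .$$
Hence $\rho=0$. For $T=1$, the function $\cos2\pi F_{1,n}$ is a bounded ghost. ∎

## 6. Half of the coordinates can hold the error down

The function $u$ just constructed may have size $1/\delta$ on a set of small measure, and a concentrated object can detect this. We now remove the defect, keeping the functions $h_t$ fixed and adjusting only the motion.

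**Theorem 3 (Uniform Approximation Theorem).** *Let $K\ge2n$ and $\mathbf F\in\mathcal D^T$. Let $g$ be smooth with $|g|\le1$, and let $\epsilon>0$. Every neighborhood of $\mathbf F$ contains some $\mathbf F'\in\mathcal D^T$ for which there is $u\in V_{\mathbf F'}$ with $\|u-g\|_1<\epsilon$ and*
$$\|u-g\|_\infty<\begin{cases}\epsilon&\text{if }K>2n,\\ 2+\epsilon&\text{if }K=2n.\end{cases}$$

Index the $K$ terms of $S(\boldsymbol\phi)$ by $i=(t,j)$, and write $s_i=h_t(\phi_{t,j})$. The following lemma pushes these terms toward $+1$ or $-1$ as we choose, with at most $n$ exceptions at each point.

**Lemma 5.** *Fix $N$ and $0<\tau<1$. Let $\boldsymbol\phi$ be a tuple of diffeomorphisms, let $\lambda:X\to[-1,1]$ be smooth, and let $\eta>0$. There are diffeomorphisms $\phi_t'$ with $\|\phi_t'-\phi_t\|\le1/N$, and sets $G_i\subset X$, such that:*

*(i) $m(\bigcup_iG_i)<\eta$, and no point lies in more than $n$ of the $G_i$.*

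*(ii) The new terms satisfy $|s_i'-(1-\tau)s_i-\tau\xi_i|\le\eta$ for some functions $\xi_i:X\to[-1,1]$.*

*(iii) If $z\notin G_i$ and $\lambda(z)=\pm1$, then $\xi_i(z)=\lambda(z)$.*

*(iv) If $z\notin\bigcup_iG_i$ and $\lambda(z)=0$, then $|\phi_t'(z)-\phi_t(z)|\le\eta$ for all $t$.*

*Proof.* Choose $M\ge4\max_tC_{\lambda\circ\phi_t^{-1}}$ so large that $6\pi N/M<\min(\eta,1)/2$. Let $E_t$ be the finite set of extrema of $h_t$. For cosets $\Lambda_{t,j}$ of $\frac1M\mathbb Z$, consider the $2K$ compact sets
$$\{\phi_{t,j}\in E_t\},\qquad\{\phi_{t,j+1}\in\Lambda_{t,j}\}\qquad(j\le d).$$
By translating the $\phi_t$ and choosing the cosets, we can shift these $2K$ conditions independently. A smooth map $X\to\mathbb T^{n+1}$ has an image of measure zero. So for almost all shifts, no point lies in $n+1$ of the sets.

Choose such shifts, with translations small enough to be absorbed in the stated errors, and keep the name $\phi_t$. Translation does not change the Lipschitz constants used to choose $M$. By compactness, for small $\gamma\in(0,\frac1{4N})$ the sets
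$$G_{t,j}=\{\operatorname{dist}(\phi_{t,j},E_t)\le2\gamma\}\cup\{\operatorname{dist}(\phi_{t,j+1},\Lambda_{t,j})\le\gamma\}$$
satisfy (i).

Let $\chi:[-1,1]\to[0,1]$ be smooth and nondecreasing, equal to $0$ near $-1$ and to $1$ on $[-\cos2\pi N\gamma,1]$. Put
$$\Gamma_+(s)=s+\tau\chi(s)(1-s),\qquad\Gamma_-(s)=-\Gamma_+(-s).$$
These are increasing diffeomorphisms of $[-1,1]$. Fix $t$. Let $\Xi_\pm$ be the circle map that preserves each interval of monotonicity of $h_t$ and satisfies $h_t\circ\Xi_\pm=\Gamma_\pm\circ h_t$. It is a diffeomorphism because the extrema of $h_t$ are nondegenerate.

Take a smooth $c:\mathbb R\to[0,1]$ that is $0$ for $l\le1/4$ and $1$ for $l\ge3/4$. Set
$$\Xi(x,l)=x+c(l)\big(\Xi_+(x)-x\big)+c(-l)\big(\Xi_-(x)-x\big).$$
Each $\Xi(\cdot,l)$ is a convex combination of the identity and one of the $\Xi_\pm$. So it is a diffeomorphism, it moves points by at most $1/(2N)$, and
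$$h_t(\Xi(x,l))=(1-\tau)h_t(x)+\tau\xi\quad\text{with }|\xi|\le1.$$
Here $\xi=\pm1$ whenever $\pm l\ge3/4$ and $\operatorname{dist}(x,E_t)\ge\gamma$. Also $\Xi(x,l)=x$ for $|l|\le1/4$.

Apply Lemma 1 with $k=d$, the function $\lambda\circ\phi_t^{-1}$, the cosets $\Lambda_{t,j}$ and this $\Xi$. Put $\phi_t'=\psi\phi_t$. Since $\operatorname{Lip}h_t=2\pi N$, Lemma 1(i) gives (ii) and the bound on $\|\phi_t'-\phi_t\|$. Outside $G_{t,j}$, Lemma 1(ii) shows that $\operatorname{dist}(\tilde z_j,E_t)\ge\gamma$ and that $\tilde\lambda_j$ is within $1/4$ of $\lambda(z)$. This gives (iii) and (iv). ∎

*Proof of Theorem 3.* Assume (1). Since $d<n$, we have $T\ge3$ and $\omega=1$. Let $\epsilon<1$, and take any $\delta\in(0,1/4]$ with $C\delta\le\epsilon/4$. Define
$$\varrho=\begin{cases}\epsilon\delta&\text{if }K>2n,\\(2+\epsilon)\delta&\text{if }K=2n,\end{cases}\qquad \tau=\frac{\epsilon\delta}{2K},\qquad\alpha=\tau\epsilon\delta,\qquad J=\Big\lceil\frac{2(K+1)}\alpha\Big\rceil .$$
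Only now choose $N\ge J/\delta$. This order is allowed because $C$ does not depend on $N$. Take $\boldsymbol\sigma$ from Lemma 4.

*One step.* For a tuple of diffeomorphisms $\boldsymbol\phi$, put $e=S(\boldsymbol\phi)-\delta g$, so that $\|e\|_\infty\le K+1$. Choose a smooth $\lambda:X\to[-1,1]$ equal to $-1$ on $\{e\ge\varrho\}$, to $+1$ on $\{e\le-\varrho\}$, and to $0$ on $\{|e|\le\varrho/2\}$. Apply Lemma 5 with $K\eta\le\alpha/2$. Up to an error of at most $\alpha/2$, the change in $e$ is
$$\tau\Big(\sum_i\xi_i-S(\boldsymbol\phi)\Big)=\tau\Big(\sum_i\xi_i-e-\delta g\Big).\tag{2}$$
The absolute value of (2) is at most $2K\tau=\epsilon\delta$.

Where $e\ge\varrho$, all but at most $n$ of the $\xi_i$ equal $-1$, so $\sum_i\xi_i\le2n-K$. There (2) is at most
$$\tau(2n-K-\varrho+2\delta)\le-\alpha ,$$
in both cases of the definition of $\varrho$. Symmetrically, (2) is at least $\alpha$ where $e\le-\varrho$. The new error $e'$ therefore satisfies
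$$\|e'\|_\infty\le\max\big(\|e\|_\infty-\alpha/2,\ \varrho+2\epsilon\delta\big).$$
After $J$ steps the error is at most $\varrho+2\epsilon\delta$, and the maps have moved by at most $J/N\le\delta$.

*Restoring volume.* Lemma 2 gives tuples $\boldsymbol\phi^\nu\to\boldsymbol\sigma$ in measure, within $3C\delta$ of $\mathbf F$. Perform the $J$ steps on each of them, with $\eta=\eta_\nu\to0$.

We claim that each step preserves convergence in measure to $\boldsymbol\sigma$. Indeed, $|S(\boldsymbol\sigma)-\delta g|\le C\delta^2\le\varrho/4$. Along any sequence converging in measure to $\boldsymbol\sigma$, the measure of $\{|e|>\varrho/2\}$ thus tends to zero. Outside this set and $\bigcup_iG_i$, Lemma 5(iv) shows that the step moves the maps by at most $\eta_\nu$. This proves the claim.

Lemma 3 now applies to the final tuples. For large $\nu$ it gives $\mathbf F'\in\mathcal D^T$ within $(3C+2)\delta$ of $\mathbf F$, such that $u=S(\mathbf F')/\delta$ satisfies
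$$\|u-g\|_1<\epsilon,\qquad\|u-g\|_\infty<\varrho/\delta+3\epsilon .$$
The last bound is $4\epsilon$ if $K>2n$ and $2+4\epsilon$ if $K=2n$. Since $\epsilon$ and $\delta$ may be arbitrarily small, the theorem follows. ∎

*Sufficiency in Theorem 1(b) and (c).* The conclusions of Theorem 3 are open conditions on the motion, so we may repeat the category argument of Section 5.

If $K>2n$, then $V_{\mathbf F}$ is generically dense in $C(X)$, and there are no ghosts. If $K=2n$, then generically each $g$ in our countable family is an $L^1$ limit of functions $u_k\in V_{\mathbf F}$ with $|u_k-g|\le3$. If $\rho\in L^1$ has zero data, dominated convergence along a subsequence gives $\int\rho g=\lim\int\rho u_k=0$. Hence $\rho=0$. ∎

## 7. Fewer radiographs leave ghosts

We begin with finite configurations of particles whose projections agree in a prescribed pattern, and which survive perturbation of the motion.

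Let $\mathcal A$ be a finite set of labels for unknown points $z_a\in X$. A *slot* is a triple $(a,t,j)$ with $j\le d$, and its *value* is $F_{t,j}(z_a)$. A *pattern* divides the slots into pairs and singletons, with the two slots of each pair having the same $(t,j)$. It also marks one slot of each pair, and every singleton, as *active*. We require that each label have at most $n$ active slots.

**Lemma 6.** *Fix a pattern. Every nonempty open subset of $\mathcal H^T$ contains a nonempty open set $\mathcal U$ for which there are $c_1,\dots,c_T\in\mathbb T^d$ and $0<r<1/10$ with the following property. Let $\mathbf F\in\mathcal U$, and prescribe for each singleton $(a,t,j)$ a value at distance less than $r$ from $c_{t,j}$. Then there are distinct points $z_a$ such that the singletons have the prescribed values, and the two slots of each pair have a common value within $r/4$ of $c_{t,j}$.*

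*Proof.* Let $v$ be a vector with one entry $v_{a,t,j}$ for each active slot, and put $v_{a,t,j}=0$ for the other slots. List the active entries with label $a$ as a vector $w_a(v)\in\mathbb R^n$, padded with zeros. Then $(v_{a,t,j})_{j\le d}=B_{a,t}w_a(v)$ for a $d\times n$ matrix $B_{a,t}$. Choose $B'_{a,t}$ of rank $d$ within $1/20$ of $B_{a,t}$ in operator norm.

Take $\mathbf F\in\mathcal D^T$ in the given open set. Choose a point $p$ and distinct points $p_a$ very near it, and put $c_t=PF_t(p)$. By composing $F_t$ with an element of $\mathcal D$ supported in a small ball about $F_t(p)$, we can arrange
$$PF_t(p_a)=c_t,\qquad D(PF_t)(p_a)=B'_{a,t}.$$
To see this, first move the points $F_t(p_a)$ to distinct points of the fiber over $c_t$ by compactly supported divergence-free flows. Since $d<n$, the matrix $B'_{a,t}$ extends to a square matrix with the same determinant as $DF_t$. The required change of derivative then lies in $SL_n(\mathbb R)$. It is realized by flows of trace-free linear fields, cut off so as to remain divergence-free.

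Put $z_a(v)=p_a+w_a(v)$ for $|v|\le2r$. For small $r$ these points are distinct, and Taylor's formula gives, for every slot,
$$|F_{t,j}(z_a(v))-c_{t,j}-v_{a,t,j}|<r/4 .\tag{3}$$
Let $\mathcal U$ be a small neighborhood of $\mathbf F$ on which (3) persists.

There is one scalar equation for each active slot. By (3), the system can be written as $v=\Psi(v)$, where $\Psi$ is continuous and $|\Psi|\le5r/4$. Brouwer's theorem gives a solution. The bound on the common value of a pair is (3) for its inactive slot. ∎

**Theorem 4 (Two Particle Theorem).** *If $Td\le2n$, every motion in an open dense subset of $\mathcal H^T$ has a ghost of the form $\delta_z-\delta_{z'}$.*

*Proof.* Take two labels and pair their corresponding slots. There are $Td\le2n$ pairs, so the active slots can be shared out with at most $n$ for each label. Apply Lemma 6. ∎

This completes Theorem 1(c). To obtain integrable ghosts, we need to spread point masses into densities. Let $b_\ell$ be the uniform probability density on the cube of side $\ell$ centered at $0\in\mathbb T^d$.

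**Lemma 7.** *Let $\mathbf F\in\mathcal D^T$, let $\mu$ have finite support, and let $\ell>0$ be small. There is a bounded $\rho$, supported as near to $\operatorname{supp}\mu$ as we wish, with $\|\rho\|_1=\|\mu\|$ and $\int\rho=\mu(X)$. Along with it there are $\mathbf F^\nu\in\mathcal D^T$ within $7\ell$ of $\mathbf F$ such that $R_{\mathbf F^\nu}\rho\to b_\ell*R_{\mathbf F}\mu$ in $L^1$.*

*Proof.* Let $B_z$ be a cube of small volume $\beta$ about each atom $z$, and put $\rho=\beta^{-1}\sum_z\mu(\{z\})1_{B_z}$.

Fix $t$. Choose $y_z\in\mathbb T^{n-d}$ within $\ell$ of the fiber coordinate of $F_t(z)$. Make the $y_z$ distinct from each other and from the fiber coordinates of the images of all the atoms. Let $\Pi_z$ be the product of the cube of side $\ell$ about $PF_t(z)$ with a cube about $y_z$, sized so that $m(\Pi_z)=\beta$. For small $\beta$, all the sets $F_t(B_z)$ and $\Pi_z$ are disjoint.

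Let $\sigma_t$ be $F_t$ followed by a measure-preserving Borel involution that exchanges each $F_t(B_z)$ with $\Pi_z$, up to null sets, and fixes all other points. Then $\|\sigma_t-F_t\|\le2\ell$ and
$$(P\sigma_t)_*\rho=b_\ell*(PF_t)_*\mu .$$
Lemmas 2 and 3 give $F_t^\nu\in\mathcal D$, within $7\ell$ of $F_t$, that converge in measure to $\sigma_t$. The functions $\rho\circ(F_t^\nu)^{-1}$ converge weakly in $L^2$ to $\rho\circ\sigma_t^{-1}$ and have the same norm as this limit. So they converge strongly, and their projections converge in $L^1$. ∎

**Theorem 5 (Integrable Ghost Theorem).** *If $Td<2n$, a generic motion in $\mathcal H^T$ has a ghost in $L^1(X)$.*

*Proof.* We show that a restriction of $R_{\mathbf F}$ is generically onto a Banach space without being bounded below.

*A chain of particles.* For each time $t_0$, use its own set of $2d$ points $x_1,x_1',\dots,x_d,x_d'$. Impose
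$$PF_t(x_i)=PF_t(x_i')\qquad(t\ne t_0,\ 1\le i\le d),\tag{4}$$
$$PF_{t_0}(x_1)=y,\qquad PF_{t_0}(x_i')=PF_{t_0}(x_{i+1})\quad(1\le i<d),\qquad PF_{t_0}(x_d')=c_{t_0}.\tag{5}$$
At time $t_0$, make coordinate $j$ active for $x_i$ when $j\ge i$, and for $x_i'$ when $j\le i$. Each scalar equation in (5) then has exactly one active slot.

The points $x_i$ and $x_i'$ have used $d-i+1$ and $i$ active slots respectively, so $d+1$ together. Their $(T-1)d$ equations in (4) can be shared between them without exceeding $n$ each, because $Td+1\le2n$. Thus the systems for all $t_0$ form a pattern.

Take $\mathcal U$, $c_t$ and $r$ from Lemma 6, and let $Q_t=\{y:|y-c_t|<r\}$. For $\mathbf F\in\mathcal U$ and $y\in Q_{t_0}$, we obtain a measure
$$\mu_{t_0,y}=\sum_{i=1}^d(\delta_{x_i}-\delta_{x_i'}),\qquad\|\mu_{t_0,y}\|=2d.$$
Its radiograph at time $t_0$ is $\delta_y-\delta_{c_{t_0}}$, and its other radiographs vanish. At every time $t$, its atoms project to within $\max(r/4,|y-c_{t_0}|)$ of $c_t$.

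Every nonempty open set contains such a $\mathcal U$. It is therefore enough to prove the theorem for a generic $\mathbf F\in\mathcal U$.

*Two families of open dense sets.* Let $Z$ be the separable Banach space of tuples $f=(f_t)$ with $f_t\in L^1(Q_t)$ and $\int f_t=0$, normed by $\|f\|=\sum_t\|f_t\|_1$. Put
$$\Omega_{\mathbf F}=\bigcap_t(PF_t)^{-1}(Q_t),\qquad Y_{\mathbf F}=\Big\{\rho\in L^1(\Omega_{\mathbf F}):\int\rho=0\Big\}.$$
Then $R_{\mathbf F}$ maps $Y_{\mathbf F}$ boundedly into $Z$.

For $f\in Z$ and an integer $k\ge1$, let $\mathcal U(f,k)$ consist of the $\mathbf F\in\mathcal U$ for which some $\rho\in Y_{\mathbf F}$, compactly supported in $\Omega_{\mathbf F}$, satisfies
$$\|\rho\|_1<2d\|f\|+1/k,\qquad\|R_{\mathbf F}\rho-f\|<1/k .$$
Define $\mathcal U'(k)$ in the same way, with the conditions $\|\rho\|_1=2d$ and $\|R_{\mathbf F}\rho\|<1/k$. These sets are open, because the support condition is open and $\mathbf F\mapsto R_{\mathbf F}\rho$ is continuous in $L^1$ for fixed $\rho$.

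To prove density, take $\mathbf F\in\mathcal U\cap\mathcal D^T$. By approximation we may assume that each $f_t$ is continuous with compact support in $Q_t$. On a grid of mesh $\ell$, concentrate the integral of $f_t$ over each cell at its center. This gives finitely supported measures $\zeta_t$ with
$$\zeta_t(\mathbb T^d)=0,\qquad\|\zeta_t\|\le\|f_t\|_1,\qquad b_\ell*\zeta_t\to f_t\ \text{ in }L^1\text{ as }\ell\to0.$$
The measure $\mu=\sum_t\sum_y\zeta_t(\{y\})\,\mu_{t,y}$ has total mass zero, and it satisfies $R_{\mathbf F}\mu=(\zeta_t)$ and $\|\mu\|\le2d\|f\|$. Its atoms project into compact subsets of the $Q_t$ that are independent of small $\ell$. So Lemma 7 gives elements of $\mathcal U(f,k)$ arbitrarily near $\mathbf F$.

The measure $\mu_{1,c_1}$ has norm $2d$ and zero data. Applying Lemma 7 to it shows in the same way that $\mathcal U'(k)$ is dense.

*Conclusion.* Let $\mathbf F$ lie in all these sets, with $f$ ranging over a countable dense subset of $Z$. Then the closure of the image of the ball of radius $2d+1$ in $Y_{\mathbf F}$ contains the unit ball of $Z$. Successive approximation, as in the proof of the open mapping theorem, shows that $R_{\mathbf F}:Y_{\mathbf F}\to Z$ is onto. If it were also injective, it would have a bounded inverse. This is impossible, since $\mathbf F\in\mathcal U'(k)$ for every $k$. ∎

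The proof of Theorem 1 is now complete.

## 8. Relation to Known Results

The idea of fixing the projection and making the dynamics generic is taken from [20]. Observability and embedding theorems such as [1, 19] recover one point of an $n$-manifold from $2n+1$ scalar readings, and Theorem 4 is the familiar obstruction behind that number. A radiograph does not say which particle produced which reading, so those theorems do not recover a distribution. That problem is called ensemble observability in control theory; see [22] for linear systems. The converse problem of recovering a map from finitely many transported densities is treated in [3].

For regular motions the known results are negative. Finitely many straight-line projections always have a null space [17]. Work of Vitushkin and Henkin [21] and of Fridman [7, 8] extends this to curved families. In particular, [8] shows that for fixed $C^2$ maps $\Phi_t$ from a cube in $\mathbb R^3$ to $\mathbb R^2$, the sums $\sum_tH_t\circ\Phi_t$ are nowhere dense in $L^2$. Thus, for $n=3$ and $d=2$, every $C^2$ motion has an $L^2$ ghost, whatever the value of $T$.

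The closest positive result is Kolmogorov's superposition theorem [12], with its category proofs by Hedberg [10] and Kahane [11] and its interpretation in terms of measures by Sternfeld [18]. It supplies $2n+1$ continuous functions whose superpositions represent every continuous function. We borrow from it the use of category and the count of $n$ bad terms among $2n+1$. The theorem itself does not apply under our constraint, since Section 9 shows that its conclusion is false for every incompressible motion. Without that constraint, a single generic inner function already suffices for approximation in the mean; see [5] for a recent stronger statement. A single radiograph never does.

The closest precedent for the gap between (a) and (b) concerns doubly stochastic measures. By Douglas [4] and Lindenstrauss [14], such a measure is extreme exactly when its two marginals separate bounded densities with respect to it. Losert [15] constructed an extreme one for which they do not separate integrable densities. Theorem 1 shows that a gap of this kind is generic for incompressible motions, locates it at $p=1$, and gives the exact number of projections that closes it.

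Lemmas 2 and 3 are variants of the measure-preserving Lusin theorem (see Alpern and Prasad [2]) and of controlled forms of the Oxtoby–Ulam theorem (see Fathi [6] and Guihéneuf [9]). We have not found Theorems 2, 3 or 5 in the literature.

## 9. Examples and Conditioning

The least number of radiographs for a generic motion in $\mathcal H^T$ is as follows.

| Object and detector | $L^p$, $p>1$ | $L^1$ | Measures |
|---|---|---|---|
| $n=2,\ d=1$ | 2 | 4 | 5 |
| $n=3,\ d=2$ | 2 | 3 | 4 |
| $n=3,\ d=1$ | 2 | 6 | 7 |
| general $d<n$ | 2 | $\lceil2n/d\rceil$ | $\lfloor2n/d\rfloor+1$ |

The first row has the column-sum geometry of the numerical examples in [20]. Those examples were badly conditioned. In our setting poor conditioning cannot be avoided.

**Proposition.** *For every $T$ and every $\mathbf F\in\mathcal H^T$, there are functions $\rho$ with values $\pm1$ whose radiographs are arbitrarily small in $L^2$. Consequently $V_{\mathbf F}\ne C(X)$.*

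*Proof.* Give independent random signs to the cubes $Q$ of a fine grid. Let $f_{t,Q}\ge0$ be radiograph $t$ of $1_Q$. Then $\sum_Qf_{t,Q}=1$ and $f_{t,Q}\le(2\operatorname{diam}F_tQ)^{n-d}$. The expected squared norm of radiograph $t$ is
$$\sum_Q\int f_{t,Q}^2\le\max_Q(2\operatorname{diam}F_tQ)^{n-d}.$$
This tends to zero with the mesh, and summing over $t$ proves the first claim. If $V_{\mathbf F}$ were all of $C(X)$, the open mapping theorem would make $R_{\mathbf F}$ bounded below in total variation, contrary to the first claim. ∎

## 10. Summary and Discussion

For generic continuous incompressible motions of the torus, reconstruction from one angle survives the removal of the pixels. The number of exposures is two for $L^p$ densities with $p>1$, is $\lceil2n/d\rceil$ for integrable densities, and is $\lfloor2n/d\rfloor+1$ for measures. These are uniqueness statements for exact data and an exactly known motion. They do not give a practical algorithm.

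Several questions remain.

- How regular can a motion be and still allow reconstruction from two radiographs? Our proof gives no Hölder exponent, while $C^2$ is impossible for $n=3$, $d=2$.
- Do (b) and (c) hold when $F_t=F^{t-1}$ for a single generic $F\in\mathcal H$? Part (a) does, since it needs only one step. Sections 6 and 7 perturb the exposures independently.
- When $Td=2n$, a generic motion has two-particle ghosts but no integrable ones. Can it have a ghost without atoms?
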